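\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{One Set of Weights for All Subsets: A Sharp Threshold for\\ Robust Best Subset Selection with Heavy-Tailed Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust best subset selection is much cheaper if the observations are weighted once and every subset is then fitted by weighted least squares. We determine when this can work, allowing the number of variables $p$ to be far larger than the sample size $n$. Suppose that sparse linear combinations of the variables have $q>2$ bounded moments, and that an adversary replaces a fraction $\varepsilon$ of the rows. Put $L=k(p/k)^{2/q}$. Up to constants depending only on $q$, the minimax error with which one set of nonnegative weights reproduces the second moments of all subsets of size $k$ is
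\[
\min\Big\{1,\ (\varepsilon+L/n)^{1-2/q}+\sqrt{k\log(ep/k)/n}\Big\}.
\]
Fixing the weights therefore costs as much as $L$ additional outliers. In regression with small $\varepsilon$ and a design that is well conditioned on sparse vectors, one set of weights ranks all subsets of size $k$ correctly, up to a factor of two in prediction error, once $n$ is a large multiple of $L$. If $n$ is a small multiple of $L$ and $p\ge 3k$, there is such a design for which no weights do so, even without outliers. Our weights require an exhaustive search in general, but reduce to sorting when the predictors are uncorrupted and a rough sparse fit is available. The proof rests on a new logarithm-free bound for heavy-tailed vectors in 2-smooth normed spaces.
\end{abstract}

\section{Introduction}\label{sec:intro}

Best subset selection compares a very large number of regression models, and robust versions of it ordinarily need an iterative fit for each one \citep{muller2005}. Several proposals avoid this cost by reusing a single robust fit \citep{salibian2008,shin2026}. The most direct is the Fast Approximate MM-estimator (FAMM) of \citet{huang2026}. It takes the weights of one full-model MM-estimator and fits every candidate by weighted least squares (WLS). Any least squares search method, such as COMBSS \citep{moka2024}, can then be run on the weighted data.

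This approach presupposes that one set of weights can serve all subsets. That is not obvious, since a row may be harmless for one subset and have great leverage for another. \citet{huang2026} study consistency in fixed dimension and note that FAMM does not apply when $p>n$. Their work leaves open whether this restriction belongs to the full-model MM-estimator or to the idea of fixed weights itself.

We answer this question for data with $q>2$ moments. Fixed weights can work when $p$ is much larger than $n$, but they have a limit of their own. The sample size needed to handle all subsets of size $k$ is of order
\[
L=k\,(p/k)^{2/q},
\]
with no logarithmic factor. We also find the minimax error at every sample size and contamination level. With four moments, for example, an estimator that may discard different rows for different subsets needs about $k\log(ep/k)$ observations. The best fixed weights need about $\sqrt{kp}$, and equal weights can need as many as $kp$. The lower bound for fixed weights holds even if they are chosen with knowledge of the distribution and unlimited computing time.

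The closest earlier results concern covariance estimation. \citet{oliveira2024} and \citet{abdalla2022} obtain optimal robust estimators under four or more moments, but their estimators are not weighted sample covariance matrices. \citet{tikhomirov2018} analyses the sample covariance matrix under $q>2$ moments when $n\ge 2p$. In sparse problems, heavy-tailed designs satisfy \emph{lower} bounds on sparse eigenvalues under weak assumptions \citep{lecue2017}; see \citet{fu2026} for recent work on restricted eigenvalues. Fixed weights need upper bounds as well. Such two-sided bounds are known for matrices with independent heavy-tailed \emph{columns} \citep{guedon2017}. For independent rows that are bounded in a suitable norm, the bounds of \citet{rudelson2008} and \citet{guedon2008} carry logarithmic factors. \citet{lecue2017} and \citet{diakonikolas2022} show that rare large entries obstruct standard sparse methods, and our lower bounds use entries of that kind. To our knowledge, the sharp sample size for independent rows with dependent entries was not known, even without contamination.

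The main step is a bound on the large projections of a heavy-tailed sample in any 2-smooth normed space. Its special cases include the Euclidean bound on the largest eigenvalue that follows from \citet{tikhomirov2018}, and the $\Lambda(q)$ theorem of \citet{bourgain1989}. The proof combines two ideas from learning theory: the perceptron for general norms \citep{grove2001} and sample compression \citep{littlestone1986,graepel2005}.

Section \ref{sec:prelim} sets out the problem. Section \ref{sec:main} constructs the weights and states the results for subset selection. Section \ref{sec:large} presents the probabilistic bound, and Section \ref{sec:conclusion} discusses what remains open. All proofs are in Appendix \ref{app}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $q>2$, $p\ge2$ and $1\le k\le p$. A vector is $k$-sparse if it has at most $k$ nonzero entries, and $U_k$ is the set of $k$-sparse vectors of Euclidean norm one. We write $\|\cdot\|_q$ for the $\ell_q$ norm of a vector and $\|\cdot\|_{L_q}$ for the $L_q$ norm of a random variable. The positive constants $c$ and $C$ may change between lines. They depend only on $q$ unless stated otherwise.

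\subsection{Heavy Tails and Contamination}

Let $z_1,\dots,z_n$ be independent copies of a random vector $z\in\R^p$ such that
\begin{equation}\label{eq:moment}
\E|\ip{v}{z}|^q\le 1\qquad\text{for all }v\in U_k .
\end{equation}
The entries of $z$ may be dependent and need not be centred. An adversary sees the sample and replaces at most $\varepsilon n$ rows by arbitrary vectors, where $0\le\varepsilon\le1$. We observe the resulting rows $\tilde z_1,\dots,\tilde z_n$.

For weights $w\in[0,\infty)^n$, define
\[
\Delta_k(w)=\sup_{v\in U_k}\Big|\sum_{i=1}^n w_i\ip{v}{\tilde z_i}^2-\E\ip{v}{z}^2\Big| .
\]
This is the largest operator norm error of the weighted second moment matrix over all subsets of $k$ variables. Our bounds involve
\begin{equation}\label{eq:rate}
d=k\log(ep/k),\qquad L=k(p/k)^{2/q},\qquad
\delta=\Big(\varepsilon+\frac Ln\Big)^{1-2/q}+\sqrt{\frac dn}.
\end{equation}
Note that $1\le L\le p$ and $\log(ep)\le d\le qL/2$.

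\subsection{Subset Selection by Weighted Least Squares}

In regression the rows are independent copies of $(x,y)\in\R^p\times\R$, contaminated in the same way. The prediction error of a coefficient vector $b$ and its weighted estimate are
\[
R(b)=\E(y-x^\top b)^2,\qquad R_w(b)=\sum_{i=1}^n w_i(\tilde y_i-\tilde x_i^\top b)^2 .
\]
For a model $\alpha\subseteq\{1,\dots,p\}$, let $\beta_\alpha$ and $\hat\beta_\alpha$ minimise $R$ and $R_w$ over vectors supported on $\alpha$. Put $\sigma_\alpha^2=R(\beta_\alpha)$ and $\RSS_\alpha(w)=R_w(\hat\beta_\alpha)$. Let $\beta^\circ$ minimise $R$ over all $k$-sparse vectors, and put $\sigma^2=R(\beta^\circ)$. We use two conditions, with a constant $\kappa\ge1$.
\begin{enumerate}[label=(\Alph*)]
\item For all $2k$-sparse $b$, $\ \kappa^{-1}\|b\|_2\le\|x^\top b\|_{L_2}\le\|x^\top b\|_{L_q}\le\kappa\|b\|_2$.
\item $\sigma>0$ and $\|y-x^\top\beta^\circ\|_{L_q}\le\kappa\sigma$.
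\end{enumerate}
No model is assumed to be correct, and the signal-to-noise ratio is unrestricted.

\section{Robust Best Subset Selection with Fixed Weights}\label{sec:main}

\subsection{Construction of the Weights}

Both of our constructions delete some rows and give each remaining row weight $1/n$. Put
\begin{equation}\label{eq:m}
\eta=\varepsilon+3L/n,\qquad m=\lceil 8\eta n\rceil .
\end{equation}
We use the constructions when $\eta\le1/30$, and otherwise set $w=0$.

Least trimmed squares \citep{rousseeuw1984} deletes the $m$ worst rows separately for each coefficient vector. The first construction looks for a single set of rows that is nearly as good for all of them.

\begin{algorithm}[Common trimming]\label{alg:common}
For a set $J$ of $n-m$ rows, let $S_J(v)=\sum_{i\in J}\ip{v}{\tilde z_i}^2$. In regression, let $S_J(b)=\sum_{i\in J}(\tilde y_i-\tilde x_i^\top b)^2$ instead. Write $S_{\min}=\min_J S_J$, the minimum being taken pointwise.
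\begin{enumerate}
\item Choose $J$ to minimise $\sup_{v\in U_k}\{S_J(v)-S_{\min}(v)\}$. In regression, choose $J$ to minimise the supremum of $S_J(b)/S_{\min}(b)$ over $k$-sparse $b$, with $0/0=1$.
\item Return $w_i=\mathbf 1\{i\in J\}/n$.
\end{enumerate}
\end{algorithm}

Algorithm \ref{alg:common} is an exhaustive search. The second construction is closer to FAMM. It uses the residuals of one fit, together with a measure of leverage that remains meaningful when $p>n$.

\begin{algorithm}[Leverage and residual trimming]\label{alg:fast}
The input includes a $k$-sparse pilot estimate $\tilde b$.
\begin{enumerate}
\item Mark the $m$ rows with the largest values of $\|\tilde x_i\|_q$.
\item Mark the $m$ rows with the largest values of $|\tilde y_i-\tilde x_i^\top\tilde b|$.
\item Return $w_i=0$ for marked rows and $w_i=1/n$ for the others.
\end{enumerate}
\end{algorithm}

Given the pilot, Algorithm \ref{alg:fast} takes $O(np+n\log n)$ operations.

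\subsection{The Cost of Fixing the Weights}

\begin{theorem}\label{thm:rate}
Consider distributions satisfying \eqref{eq:moment}.
\begin{enumerate}[label=(\alph*)]
\item With probability at least $1-1/(8L)$, the weights of Algorithm \ref{alg:common} satisfy $\Delta_k(w)\le C\min\{1,\delta\}$. If $\varepsilon=0$, its first step may be replaced by deleting the $m$ rows of largest $\ell_q$ norm.
\item For every rule that computes nonnegative weights from the data, there are a distribution and an adversary for which $\Delta_k(w)\ge c\min\{1,\delta\}$ with probability at least $1/2$. Moreover, there is a distribution for which, without contamination and with probability at least $7/8$,
\begin{equation}\label{eq:oracle}
\inf_{w\ge0}\Delta_k(w)\ge c\min\{1,L/n\}^{1-2/q}.
\end{equation}
\item There is a matrix estimator $\hat\Sigma$, not restricted to weighted sums, such that with probability at least $1-1/(8L)$,
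\[
\sup_{v\in U_k}|v^\top\hat\Sigma v-\E\ip vz^2|\le C\big\{(\varepsilon+d/n)^{1-2/q}+\sqrt{d/n}\big\}.
\]
\end{enumerate}
\end{theorem}

Parts (a) and (b) give the minimax rate for fixed weights. Part (c) is a standard use of trimmed means \citep{lugosi2021}, included for comparison. It shows that the term $L/n$ comes from fixing the weights, and is not forced by heavy tails alone. Equal weights do worse still. When $L\ge16$ their error can be of order $Ln^{2/q-1}$, so they can need $n$ of order $kp^{2/(q-2)}$ (Appendix \ref{app:lower}).

For isotropic rows and $\varepsilon=0$, part (a) is a statement about the restricted isometry property. After the rows of largest $\ell_q$ norm are deleted, a matrix whose rows have $q>2$ bounded moments has that property of order $k$ as soon as $n$ is a large multiple of $L$.

\subsection{Subset Selection and Consistency}

In regression the error for each model should be small relative to that model's own prediction error, which may be far below the variance of $y$. Fixed weights achieve this.

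\begin{theorem}\label{thm:reg}
Assume Conditions (A) and (B). There are constants $c,C$, depending only on $q$ and $\kappa$, such that the following holds whenever $\delta\le c$. With probability at least $1-1/(8L)$, the weights of Algorithm \ref{alg:common} satisfy
\begin{equation}\label{eq:relative}
|R_w(b)-R(b)|\le\gamma R(b)\quad\text{for all $k$-sparse $b$},\qquad\text{where }\gamma=C\delta\le\tfrac14 .
\end{equation}
Consequently, for all models with $|\alpha|\le k$ simultaneously,
\begin{equation}\label{eq:fits}
|\RSS_\alpha(w)-\sigma_\alpha^2|\le\gamma\sigma_\alpha^2,\qquad
R(\hat\beta_\alpha)-\sigma_\alpha^2\le 2\gamma^2\sigma_\alpha^2 .
\end{equation}
Now fix $A\ge1$ and suppose that the adversary alters only responses. Then the same statements hold for Algorithm \ref{alg:fast}, simultaneously for all $k$-sparse pilots with $R(\tilde b)\le A\sigma^2$, with $c$ and $C$ depending also on $A$.
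\end{theorem}

The pilot may thus be computed from the same data, and it need only be accurate up to a constant factor. The weights make no reference to a list of candidate models. The list may be produced afterwards from the weighted data, as in Robust COMBSS.

\begin{corollary}\label{cor:select}
Suppose that Conditions (A) and (B) and the bound \eqref{eq:relative} hold. Let $y=x^\top\beta+e$, where $\E(xe)=0$ and $\beta$ has support $\alpha_0$. Let $\A$ be any collection of models of size at most $k/2$ that contains $\alpha_0$, and put $\hat\sigma^2=\min_{\alpha\in\A}\RSS_\alpha(w)$. If
\[
\lambda>8\gamma^2\qquad\text{and}\qquad\min_{j\in\alpha_0}\beta_j^2\ge8\kappa^2\lambda\sigma^2,
\]
then $\alpha_0$ is the unique minimiser over $\A$ of $\ \RSS_\alpha(w)+\lambda\hat\sigma^2|\alpha|$.
\end{corollary}

Since $L\ge p^{2/q}$, this gives model selection consistency as $p\to\infty$, provided that $\delta\le c$ and the nonzero coefficients exceed a constant multiple of $\delta\sigma$. With Algorithm \ref{alg:common}, a small fixed fraction of the rows may be arbitrary leverage points.

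\subsection{Failure Below the Threshold}

By \eqref{eq:fits}, $\RSS_{\alpha'}(w)\le\RSS_\alpha(w)$ implies $\sigma^2_{\alpha'}\le\frac53\sigma^2_\alpha$. So if $n/L$ is large and $\varepsilon$ is small, WLS never prefers a model that is worse by a factor of two. If $n/L$ is small, no weights can guarantee this.

\begin{theorem}\label{thm:fail}
Let $p\ge3k$. There is a distribution satisfying Conditions (A) and (B) with $\kappa=3\sqrt q$ for which the following holds, without contamination and with probability at least $1-14n/L$. For every $w\in[0,\infty)^n$ there are models $\alpha,\alpha'$ of size $k$ with
\[
\sigma^2_{\alpha'}>2\sigma^2_\alpha\qquad\text{and}\qquad\RSS_{\alpha'}(w)\le\RSS_\alpha(w).
\]
\end{theorem}

In this example about half of the rows are leverage points, each for some good subset. These rows cannot all be deleted, because they carry the information that distinguishes good subsets from poor ones.

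\section{Large Projections of Heavy-Tailed Vectors}\label{sec:large}

As usual in covariance estimation \citep{adamczak2010}, we split $\ip v{z_i}^2$ into a bounded part and a large part. Bernstein's inequality handles the first. This section handles the second.

Let $|\cdot|$ be a norm on $\R^p$ with dual norm $|\cdot|_*$. The norm is \emph{2-smooth with constant $D\ge1$} if $\psi(v)=|v|_*^2/2$ satisfies
\[
\psi(v')\ge\psi(v)+\ip{v'-v}{g}+\frac{|v'-v|_*^2}{2D}
\]
for all $v,v'$ and every subgradient $g$ of $\psi$ at $v$. Euclidean norms have $D=1$. Every positive multiple of the $\ell_q$ norm has $D=q-1$ \citep{ball1994}.

\begin{theorem}\label{thm:large}
Let $|\cdot|$ be 2-smooth with constant $D$, and let $K$ be a compact convex subset of $\{v:|v|_*\le1\}$ containing $0$. Let $z_1,\dots,z_n$ be independent copies of $z$. Suppose that, for some number $L\ge1$,
\[
\sup_{v\in K}\E|\ip vz|^q\le1,\qquad \E|z|^q\le L^{q/2}.
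\]
Fix $T\ge1$, $\Lambda\ge LT^2$ and $\tau>0$. With probability at least $1-e^{-\tau}$,
\begin{equation}\label{eq:large}
\sup_{v\in K}\ \sum_{i:\,|z_i|^2\le\Lambda}\ip v{z_i}^2\,\mathbf 1\{|\ip v{z_i}|>T\}
\le C\Big\{\Big(D+\frac{\tau}{\log(eL)}\Big)\Lambda+nT^{2-q}\Big\}.
\end{equation}
\end{theorem}

For subset selection we take $|z|=k^{1/2-1/q}\|z\|_q$, and $L$ is then the quantity in \eqref{eq:rate}. Two other choices recover known results. For the Euclidean norm and $T=1$, the theorem bounds the largest eigenvalue of $\sum z_iz_i^\top$, over rows with $\|z_i\|_2^2\le\Lambda$, by $C(n+\Lambda)$, as in \citet{tikhomirov2018}.

For the second choice, let $\varphi_1,\dots,\varphi_N$ be orthonormal functions bounded by one on a probability space, and give their span the $L_q$ norm. Let $z=N^{1/q}\varphi_I$ with $I$ uniform, and let $K$ be the dual unit ball. The Hausdorff--Young--Riesz inequality gives the moment condition on $K$. Taking $T=1$, $\Lambda=L=N^{2/q}$ and $n=\lceil L\rceil$ gives $\|\sum_i a_i\varphi_{I_i}\|_{L_q}\le C\|a\|_2$ for all $a$, with probability at least $1/2$. This is the theorem of \citet{bourgain1989}, whose connection with 2-smoothness is due to \citet{talagrand1995}.

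The idea of the proof is as follows. Suppose that some $v$ has many large projections. A perceptron then finds another direction, computed from only a few rows, that also has many large projections. This is unlikely, because the remaining rows are independent of that direction. Treating each magnitude of projection separately would lose a logarithm. We instead run one perceptron through all magnitudes, from largest to smallest, so that they share a single budget of updates.

\section{Conclusion}\label{sec:conclusion}

The restriction $p<n$ is not inherent in fixed weights. Under $q$ moments, one set of weights serves all subsets of size $k$ when $n$ is a large multiple of $k(p/k)^{2/q}$, and in the worst case no smaller order suffices. When only responses are corrupted, the threshold is attained by combining residual trimming with trimming on the $\ell_q$ norm of the predictors.

These results have limits. We give no polynomial-time construction for adversarially corrupted predictors. The weights depend on $q$, $k$ and a bound on $\varepsilon$. Theorem \ref{thm:fail} concerns the ranking of all candidates, and does not prevent a procedure from finding one good subset with fewer observations. For the relative error in Theorem \ref{thm:reg}, we have shown that the threshold is sharp, but not that the rate above it is optimal. Finally, Condition (A) excludes nearly collinear subsets, and the threshold without that condition remains open.

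\appendix
\section{Theoretical Results}\label{app}

\subsection{Proof of Theorem \ref{thm:large}}

For $j\ge1$ put $u_j=2^{j-1}T$, and let $j_*$ be the largest $j$ with $u_j<\sqrt\Lambda$. If there is no such $j$, the left side of \eqref{eq:large} is zero, since $|\ip v{z_i}|\le|z_i|$. Otherwise $j_*\ge1$ and $2^{j_*}\ge\sqrt L$, so $j_*\ge c\log(eL)$. Define
\[
\rho=\frac{q+2}{2}\in(2,q),\qquad
\theta_i=\min\Big\{1,\frac{|z_i|^2}{LT^2}\Big\},\qquad
n_j=n\,2^{-\rho j}T^{-q}.
\]
Then $\E\theta_i^{q/2}\le T^{-q}$. Also $\theta_i\ge|z_i|^2/\Lambda$ whenever $|z_i|^2\le\Lambda$.

For $a\in\R^p$, let $\Phi(a)=\max_{v\in K}\{\ip va-\psi(v)\}$, and let $\Pi(a)\in K$ be the unique maximiser. Strong convexity gives
\[
\ip va-\psi(v)\le\Phi(a)-\frac{|v-\Pi(a)|_*^2}{2D}\qquad(v\in K).
\]
Adding $\ip vb\le\ip{\Pi(a)}b+|v-\Pi(a)|_*|b|$ and maximising over $v$ yields
\begin{equation}\label{eq:smooth}
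\Phi(a+b)\le\Phi(a)+\ip{\Pi(a)}b+\tfrac D2|b|^2 .
\end{equation}

\paragraph{Step 1: the perceptron.}
This step is deterministic. Fix the sample and $v\in K$. Let $s_i$ be the sign of $\ip v{z_i}$, and define the disjoint sets
\[
I_j=\{i:\ |z_i|^2\le\Lambda,\ \ u_j<|\ip v{z_i}|\le2u_j\},\qquad 1\le j\le j_* .
\]
The sum in \eqref{eq:large} is at most $4\sum_j u_j^2|I_j|$.

Start from $a=0$ and run phases $j=j_*,j_*-1,\dots,1$, without resetting $a$. In phase $j$, as long as some $i\in I_j$ has $s_i\ip{\Pi(a)}{z_i}\le u_j/2$, choose such an $i$ and update
\[
a\ \leftarrow\ a+\frac{s_iu_j}{2D|z_i|^2}\,z_i .
\]
The potential $\Phi(a)-\ip va+\psi(v)$ is nonnegative, and its initial value is $\psi(v)\le1/2$. At an update we have $s_i\ip{\Pi(a)-v}{z_i}\le-u_j/2$. By \eqref{eq:smooth}, the potential therefore changes by at most
\[
-\frac{u_j^2}{4D|z_i|^2}+\frac{u_j^2}{8D|z_i|^2}=-\frac{u_j^2}{8D|z_i|^2}.
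\]
Hence every phase ends, and the sum of $u_j^2/|z_i|^2$ over all updates is at most $4D$. Let $\mu_j$ be the sum of $1/\theta_i$ over the updates of phase $j$, counted with repetition. Since $1/\theta_i\le\Lambda/|z_i|^2$,
\begin{equation}\label{eq:budget}
\sum_{j\le j_*}u_j^2\mu_j\le4D\Lambda .
\end{equation}
At the end of phase $j$, every $i\in I_j$ satisfies $|\ip{\Pi(a)}{z_i}|>u_j/2$.

\paragraph{Step 2: a bound for all possible outputs.}
A \emph{code of level $j$} marks each index $i\le n$ as unused, or assigns it a triple $(l_i,s_i,r_i)$ of integers with $l_i\ge j$, $s_i=\pm1$ and $r_i\ge1$. The codes form a countable set that does not depend on the data. For a code $\omega$, put
\[
a(\omega)=\sum_{i\text{ used}}\frac{r_is_iu_{l_i}}{2D|z_i|^2}\,z_i,\qquad
\pi(\omega)=\prod_{i\text{ used}}\big(2^{-\rho l_i}\theta_i^{q/2}\big)^{r_i},
\]
where terms with $z_i=0$ are omitted from $a(\omega)$. Let $N_j(\omega)$ be the number of unused $i$ with $|\ip{\Pi(a(\omega))}{z_i}|>u_j/2$.

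Fix $\omega$ and condition on its used rows. This fixes both $\pi(\omega)$ and $\Pi(a(\omega))\in K$. The unused rows are independent. By Markov's inequality, each is counted in $N_j(\omega)$ with probability at most $(u_j/2)^{-q}=4^q2^{-qj}T^{-q}$. Thus
\[
\E\big[\pi(\omega)\,2^{(q-\rho)jN_j(\omega)}\big]\le\exp(4^qn_j)\,\E\pi(\omega).
\]
Since $2^{-\rho}\le1/4$, independence and two geometric sums give
\[
\sum_\omega\E\pi(\omega)
=\Big(1+2\,\E\sum_{l\ge j}\sum_{r\ge1}\big(2^{-\rho l}\theta_1^{q/2}\big)^r\Big)^n
\le\big(1+4\cdot2^{-\rho j}T^{-q}\big)^n\le\exp(4n_j).
\]
Apply Markov's inequality to $\sum_\omega\pi(\omega)2^{(q-\rho)jN_j(\omega)}$ with failure probability $2^{-j}e^{-\tau}$, and take a union bound over $j$. With probability at least $1-e^{-\tau}$, for every $j$ and every code $\omega$ of level $j$,
\begin{equation}\label{eq:codes}
jN_j(\omega)\le C\big\{\log(1/\pi(\omega))+n_j+\tau+j\big\}.
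\end{equation}

\paragraph{Step 3: summing over the phases.}
Assume \eqref{eq:codes} and take any $v\in K$. Each row is updated in at most one phase, and always with the same sign. The vector $a$ at the end of phase $j$ is therefore $a(\omega)$ for a code $\omega$ of level $j$.

An update of row $i$ in phase $l$ contributes
\[
\rho l\log2+\tfrac q2\log(1/\theta_i)\le 2ql/\theta_i
\]
to $\log(1/\pi(\omega))$. Hence $\log(1/\pi(\omega))\le2q\sum_{l\ge j}l\mu_l$. At most $\mu_j$ members of $I_j$ are used by $\omega$, and all the others are counted in $N_j(\omega)$. So
\[
|I_j|\le C\Big\{\sum_{l=j}^{j_*}\frac lj\,\mu_l+n_j+1+\frac\tau j\Big\}.
\]
Multiply by $u_j^2$ and sum over $j\le j_*$. We have $\sum_{j\le l}u_j^2/j\le Cu_l^2/l$ for every $l$. We also have $\sum_ju_j^2n_j\le CnT^{2-q}$, because $\rho>2$. Therefore
\[
\sum_{j\le j_*}u_j^2|I_j|\le C\Big\{\sum_{l\le j_*}u_l^2\mu_l+nT^{2-q}+\Big(1+\frac{\tau}{j_*}\Big)\Lambda\Big\}.
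\]
The theorem follows from \eqref{eq:budget} and $j_*\ge c\log(eL)$. \qed

\subsection{The Uncontaminated Rows}

For each support of size $k$, choose a $1/4$-net of its unit sphere with at most $9^k$ points. The union $\mathcal N$ of these nets has at most $\binom pk9^k\le e^{4d}$ points. For every symmetric matrix $M$, the usual net argument on each support gives
\begin{equation}\label{eq:net}
\sup_{v\in U_k}|v^\top Mv|\le2\max_{v\in\mathcal N}|v^\top Mv| .
\end{equation}
We also use the Chernoff bound
\begin{equation}\label{eq:chernoff}
\mathbb P\{\mathrm{Bin}(n,\eta)>6\eta n\}\le(e/6)^{6\eta n}\le e^{-4\eta n}.
\end{equation}
In the next two lemmas $\eta$ is a free parameter, $T=\eta^{-1/q}$, and $\delta_\eta=\eta^{1-2/q}+\sqrt{d/n}$.

\begin{lemma}\label{lem:bounded}
Assume \eqref{eq:moment} and $2d/(qn)\le\eta\le1$. With probability at least $1-e^{-4d}$,
\[
\max_{v\in\mathcal N}\Big|\frac1n\sum_{i=1}^n\min\{\ip v{z_i}^2,T^2\}-\E\ip vz^2\Big|\le C\delta_\eta .
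\]
\end{lemma}

\begin{proof}
Truncation changes the mean by at most $T^{2-q}=\eta^{1-2/q}$. The truncated variable lies in $[0,T^2]$ and has second moment at most $\max\{1,T^{4-q}\}$. By Bernstein's inequality and a union bound, with the stated probability all the averages are within
\[
C\big\{\max\{1,T^{2-q/2}\}\sqrt{d/n}+T^2d/n\big\}
\]
of their means. Now use $d/n\le q\eta/2$ and $T^{2-q/2}\sqrt\eta=T^2\eta=\eta^{1-2/q}$.
\end{proof}

\begin{lemma}\label{lem:stable}
Assume \eqref{eq:moment} and $L/n\le\eta\le1/30$. Let $G=\{i:\|z_i\|_q^q\le p/\eta\}$. With probability at least $1-1/(16L)$, we have $|G|\ge n-6\eta n$, and for all $k$-sparse $v$,
\begin{align}
\Big|\frac1n\sum_{i\in J}\ip v{z_i}^2-\E\ip vz^2\Big|&\le C\delta_\eta\|v\|_2^2
&&\text{if }J\subseteq G,\ |J|\ge n-27\eta n,\label{eq:big}\\
\frac1n\sum_{i\in H}\ip v{z_i}^2&\le C\eta^{1-2/q}\|v\|_2^2
&&\text{if }H\subseteq G,\ |H|\le9\eta n.\label{eq:small}
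\end{align}
\end{lemma}

\begin{proof}
Since $\E\|z\|_q^q\le p$, each row lies outside $G$ with probability at most $\eta$. By \eqref{eq:chernoff}, the bound on $|G|$ fails with probability at most $e^{-4L}\le1/(50L)$.

Apply Theorem \ref{thm:large} with $|z|=k^{1/2-1/q}\|z\|_q$, $D=q-1$, and $K$ the convex hull of $U_k$. H\"older's inequality gives $|\ip vz|\le|z|$ for $v\in U_k$, so $K$ lies in the dual unit ball. Condition \eqref{eq:moment} extends to $K$ by convexity, and $\E|z|^q\le k^{q/2-1}p=L^{q/2}$.

Take $\Lambda=LT^2$ and $\tau=\log(50L)$. Then $\{i:|z_i|^2\le\Lambda\}=G$ and $\Lambda\le n\eta^{1-2/q}$. Except with probability $1/(50L)$, we obtain
\begin{equation}\label{eq:peak}
\sup_{v\in U_k}\frac1n\sum_{i\in G}\ip v{z_i}^2\mathbf 1\{|\ip v{z_i}|>T\}\le C\eta^{1-2/q}.
\end{equation}
This gives \eqref{eq:small}, because for a unit vector $v$ the remaining terms contribute at most $9\eta T^2$.

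For $J$ as in \eqref{eq:big} and $v\in U_k$, \eqref{eq:peak} also gives
\[
-27\eta T^2\le\frac1n\sum_{i\in J}\ip v{z_i}^2-\frac1n\sum_{i=1}^n\min\{\ip v{z_i}^2,T^2\}\le C\eta^{1-2/q}.
\]
Lemma \ref{lem:bounded} applies because $d\le qL/2$, and it fails with probability at most $e^{-4d}\le1/(50L)$. This proves \eqref{eq:big} on $\mathcal N$. The general case follows from \eqref{eq:net} and homogeneity.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}(a) and (c)}

\paragraph{Part (a).}
Take $\eta$ and $m$ from \eqref{eq:m}, so that $m\le9\eta n$ and $\delta_\eta\le C\delta$. If $\eta>1/30$, then $\delta\ge c$ and $\Delta_k(0)\le1$, which suffices. Otherwise $\delta\le C$, and we work on the event of Lemma \ref{lem:stable}. Let $G_0$ consist of the unaltered rows in $G$. At most $7\eta n\le m$ rows lie outside $G_0$.

Every set of $n-m$ rows contains at least $n-2m$ rows of $G_0$. There is also a set $J_0\subseteq G_0$ of size $n-m$. By \eqref{eq:big}, for all $v\in U_k$,
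\[
\E\ip vz^2-C\delta\le\frac{S_{\min}(v)}n\le\frac{S_{J_0}(v)}n\le\E\ip vz^2+C\delta .
\]
The chosen set $J$ does at least as well as $J_0$, so $0\le S_J-S_{\min}\le2Cn\delta$ on $U_k$. Hence $\Delta_k(w)\le3C\delta$. If $\varepsilon=0$, deleting the $m$ rows of largest $\ell_q$ norm leaves a subset of $G$, and \eqref{eq:big} applies directly.

\paragraph{Part (c).}
Now take $\eta=\varepsilon+2d/n$, $m=\lceil8\eta n\rceil$ and $T=\eta^{-1/q}$. If $\eta>1/30$, take $\hat\Sigma=0$. Otherwise, by \eqref{eq:chernoff} and a union bound, except with probability $e^{-4d}$ each $v\in\mathcal N$ has at most $6\eta n$ original rows with $|\ip v{z_i}|>T$.

After contamination there are at most $m$ such rows, so every term of $S_{\min}(v)$ is at most $T^2$. It follows that $S_{\min}(v)$ differs from $\sum_i\min\{\ip v{z_i}^2,T^2\}$ by at most $(m+\varepsilon n)T^2$. By Lemma \ref{lem:bounded}, $|S_{\min}(v)/n-\E\ip vz^2|\le C\delta_\eta$ on $\mathcal N$.

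Let $\hat\Sigma$ minimise $\max_{v\in\mathcal N}|v^\top Mv-S_{\min}(v)/n|$ over symmetric $M$. Comparing it with $M=\E zz^\top$ and using \eqref{eq:net} proves the bound. The failure probability is at most $2e^{-4d}\le1/(8L)$. \qed

\subsection{Proof of Theorem \ref{thm:rate}(b)}\label{app:lower}

Since $\delta\le(L/n)^{1-2/q}+\varepsilon^{1-2/q}+\sqrt{d/n}$, it suffices to treat the three terms separately, each capped at one. We use Khintchine's inequality: $\|\sum_jb_js_j\|_{L_q}\le\sqrt q\,\|b\|_2$ for independent uniform signs $s_j$.

\paragraph{The term $L/n$.}
Let $k'=\lceil k/2\rceil$, $B=\lfloor(p-1)/k'\rfloor$ and $L'=k'B^{2/q}$. Then $B\ge\max\{1,p/(4k)\}$, so $L'\ge L/8$. Fix $B$ disjoint blocks of $k'$ coordinates in $\{2,\dots,p\}$. Let $s$ have independent uniform signs on one uniformly chosen block and zeros elsewhere. Put $\eta=\min\{1,L'/(32n)\}$ and $T=\eta^{-1/q}$. With $e_1$ the first coordinate vector, let
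\[
z=\begin{cases}T(e_1+B^{1/q}s)&\text{with probability }\eta,\\ 0&\text{otherwise.}\end{cases}
\]
For a unit vector $v$ whose restrictions to the blocks are $v^{(1)},\dots,v^{(B)}$,
\[
\|\ip vz\|_{L_q}\le|v_1|+\sqrt q\,\Big(\sum_{l=1}^B\|v^{(l)}\|_2^q\Big)^{1/q}\le1+\sqrt q .
\]
Thus \eqref{eq:moment} holds after division by $1+\sqrt q$. This affects only the constant, so we work with $z$ itself.

With probability at least $7/8$ there are at most $8\eta n$ nonzero rows. On this event, suppose that some $w\ge0$ has $\Delta_k(w)<\eta T^2/2$. Taking $v=e_1$ shows that the nonzero rows have total weight greater than $\eta/2$. One of them therefore has weight at least $1/(16n)$. Let $v=s/\sqrt{k'}$, where $s$ is the sign vector of that row. Then
\[
\sum_iw_i\ip v{z_i}^2\ge\frac{T^2L'}{16n}\ge2\eta T^2,\qquad
\E\ip vz^2=\eta T^2B^{2/q-1}\le\eta T^2 .
\]
This is a contradiction. Hence every $w\ge0$ has $\Delta_k(w)\ge\eta^{1-2/q}/2$, which proves \eqref{eq:oracle}.

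For the claim about equal weights, use the same distribution with $\eta=1/n$. With probability at least $1-1/e$ some row is nonzero. Its direction gives an error of at least $(L'-1)n^{2/q-1}$, and $L'-1\ge L/16$ when $L\ge16$.

\paragraph{The term $\varepsilon$.}
For $\varepsilon>0$, let $z=(8/\varepsilon)^{1/q}e_1$ with probability $\varepsilon/8$, and $z=0$ otherwise. With probability at least $7/8$ there are at most $\varepsilon n$ nonzero rows, and the adversary replaces them by zero. Every $w$ then has $\Delta_k(w)\ge(\varepsilon/8)^{1-2/q}$.

\paragraph{The term $\sqrt{d/n}$.}
This is the usual argument for sparse spiked covariance matrices \citep{vu2012}. The Varshamov--Gilbert bound for constant-weight codes gives $v_1,\dots,v_N\in U_k$ with $N\ge2$, $\log N\ge cd$ and $\ip{v_j}{v_l}^2\le1-c$ for $j\ne l$. For example, use normalised indicator vectors of sets of size $\max\{1,\min(k,\lfloor p/8\rfloor)\}$.

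Put $v_0=0$, and for $0\le j\le N$ let $P_j$ be the centred normal law with covariance $(I+\theta v_jv_j^\top)/(2q)$, where $0<\theta\le1$. These laws satisfy \eqref{eq:moment}. Their covariance matrices are at least $c\theta$ apart in the seminorm $\sup_{v\in U_k}|v^\top Mv|$, and
\[
\mathrm{KL}(P_j^n\,\|\,P_0^n)=\tfrac n2\{\theta-\log(1+\theta)\}\le n\theta^2/4 .
\]
We use Theorem 2.5 of \citet{tsybakov2009}. It states that if these divergences are at most $a\log N$ with $0<a<1/8$, then under some $P_j$ any estimator errs by at least half the separation with probability at least
\[
\frac{\sqrt N}{1+\sqrt N}\Big(1-2a-\sqrt{2a/\log N}\Big).
\]
This exceeds $1/2$ when $a$ is a small constant. Taking $\theta=c\min\{1,\sqrt{d/n}\}$ and applying the result to $\sum_iw_iz_iz_i^\top$ completes the proof. \qed

\subsection{Proofs of Theorem \ref{thm:reg} and Corollary \ref{cor:select}}

Here constants may depend on $\kappa$, and on $A$ for Algorithm \ref{alg:fast}. Put
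\[
z=\frac1{2\kappa}\Big(x,\ \frac{y-x^\top\beta^\circ}\sigma\Big)\in\R^{p+1},\qquad k_1=\min\{2k+1,p+1\}.
\]
A $k_1$-sparse vector splits into at most $2k$ predictor coordinates, at most one further predictor coordinate, and the last coordinate. Conditions (A) and (B) and the triangle inequality therefore give \eqref{eq:moment} for $z$ with sparsity $k_1$.

The value of $L$ for $(k_1,p+1)$ lies between $L$ and $3L$, and the value of $d$ is at most $Cd$. For small $\delta$, Lemma \ref{lem:stable} thus applies with the $\eta$ of \eqref{eq:m}. Let $G_0$ again consist of the unaltered rows in $G$.

For $k$-sparse $b$ we have $y-x^\top b=\ip vz$, where $v=2\kappa(\beta^\circ-b,\ \sigma)$ is $k_1$-sparse. Since $\sigma^2\le R(b)$, Condition (A) gives
\begin{equation}\label{eq:compare}
\|\beta^\circ-b\|_2\le\kappa\{\sigma+R(b)^{1/2}\}\le2\kappa R(b)^{1/2},\qquad\|v\|_2^2\le CR(b).
\end{equation}

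\paragraph{Algorithm \ref{alg:common}.}
Let $J_0\subseteq G_0$ have size $n-m$. As before, \eqref{eq:big} and \eqref{eq:compare} give, with $\gamma_0=C\delta$,
\[
(1-\gamma_0)R(b)\le S_{\min}(b)/n\le S_{J_0}(b)/n\le(1+\gamma_0)R(b).
\]
The chosen set therefore satisfies $1\le S_J/S_{\min}\le(1+\gamma_0)/(1-\gamma_0)$. This proves \eqref{eq:relative} when $\delta$ is small.

\paragraph{Algorithm \ref{alg:fast}.}
Apply Lemma \ref{lem:stable} also to $x/\kappa$, with sparsity $\min\{2k,p\}$ and the same $\eta$, and call the resulting set $G_x$. Both events hold with probability at least $1-1/(8L)$. Since the predictors are unaltered, the set $J$ of unmarked rows lies in $G_x$.

The set $J\cap G_0$ has at least $n-3m$ rows. By \eqref{eq:big} and \eqref{eq:compare}, its contribution to $R_w(b)$ is within $C\delta R(b)$ of $R(b)$. It remains to bound the contribution of $H=J\setminus G_0$, which has at most $7\eta n$ rows.

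Between $\eta n$ and $9\eta n$ of the $m$ rows with the largest pilot residuals belong to $G_0$. By \eqref{eq:small} and \eqref{eq:compare}, the average of their squared pilot residuals is at most $C\eta^{-2/q}R(\tilde b)$. Every unmarked row has a squared pilot residual no larger than this average. Using \eqref{eq:small} for $H\subseteq G_x$, we obtain
\begin{align*}
\frac1n\sum_{i\in H}(\tilde y_i-x_i^\top b)^2
&\le\frac2n\sum_{i\in H}(\tilde y_i-x_i^\top\tilde b)^2+\frac2n\sum_{i\in H}\{x_i^\top(\tilde b-b)\}^2\\
&\le C\eta^{1-2/q}\{R(\tilde b)+\|\tilde b-b\|_2^2\}\le C\delta R(b).
\end{align*}
The last step uses \eqref{eq:compare} and $R(\tilde b)\le AR(b)$. This proves \eqref{eq:relative}.

\paragraph{The fitted models.}
The first bound in \eqref{eq:fits} follows by minimising \eqref{eq:relative} over $b$ supported on $\alpha$.

For linear functions $f,g$ of $(x_\alpha,y)$, write $\ip fg_w=\sum_iw_if(\tilde x_i,\tilde y_i)g(\tilde x_i,\tilde y_i)$. By homogeneity and continuity, \eqref{eq:relative} gives $|\ip ff_w-\E f^2|\le\gamma\E f^2$ for all such $f$. By polarisation,
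\begin{equation}\label{eq:polar}
|\ip fg_w-\E fg|\le\gamma\|f\|_{L_2}\|g\|_{L_2}.
\end{equation}
Here expectations are over a new observation. Take $f=x^\top(\hat\beta_\alpha-\beta_\alpha)$ and $g=y-x^\top\beta_\alpha$. The population and weighted normal equations give $\E fg=0$ and $\ip ff_w=\ip fg_w$. Hence $(1-\gamma)\|f\|_{L_2}\le\gamma\sigma_\alpha$. Since $R(\hat\beta_\alpha)-\sigma_\alpha^2=\E f^2$ and $\gamma\le1/4$, the second bound follows. \qed

\paragraph{The corollary.}
Here $\sigma^2=\E e^2$, and $\sigma^2/2\le\hat\sigma^2\le3\sigma^2/2$ by \eqref{eq:fits}. For $\alpha\in\A$ put $f=x^\top(\hat\beta_\alpha-\beta)$. Applying \eqref{eq:polar} to the model $\alpha\cup\alpha_0$ gives
\begin{align*}
\RSS_\alpha-\RSS_{\alpha_0}\ge R_w(\hat\beta_\alpha)-R_w(\beta)
&=\ip ff_w-2\ip fe_w\\
&\ge\tfrac12\E f^2-2\gamma\sigma\|f\|_{L_2}\ge\tfrac14\E f^2-4\gamma^2\sigma^2 .
\end{align*}
Condition (A) and the bound on the coefficients give $\E f^2\ge8\lambda\sigma^2|\alpha_0\setminus\alpha|$. The criterion at $\alpha$ therefore exceeds its value at $\alpha_0$ by at least
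\[
\tfrac12\lambda\sigma^2\big(|\alpha_0\setminus\alpha|+|\alpha\setminus\alpha_0|\big)-4\gamma^2\sigma^2,
\]
which is positive if $\alpha\ne\alpha_0$. \qed

\subsection{Proof of Theorem \ref{thm:fail}}

Let $\alpha'=\{1,\dots,k\}$ and $t=\{(p-k)/(2k)\}^{1/q}$. Since $p\ge3k$, we have $t\ge1$ and $kt^2\ge L/3$.

Construct $\xi\in\R^p$ as follows. Choose $2k$ coordinates outside $\alpha'$ uniformly at random and give them magnitude $t$. Give all other coordinates magnitude one, and attach independent uniform signs. Then $\E|\xi_j|^q\le2$ and $1\le\E\xi_j^2\le2$. Khintchine's inequality, applied conditionally on the magnitudes, and Minkowski's inequality give $\|\xi^\top b\|_{L_q}\le\sqrt{2q}\,\|b\|_2$.

Put $a_j=k^{-1/2}$ for $j\in\alpha'$ and $a_j=3k^{-1/2}$ otherwise. With probability $1/2$, let $(x,y)=\pm(a,1)$ with a uniform sign. Otherwise let $(x,y)=(\xi,0)$. Then
\[
R(b)=\tfrac12(1-a^\top b)^2+\tfrac12\sum_jb_j^2\,\E\xi_j^2 .
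\]
For $2k$-sparse $b$ we have $|a^\top b|\le3\sqrt2\|b\|_2$ and $\E(x^\top b)^2\ge\|b\|_2^2/2$. For every $b$,
\[
\|y-x^\top b\|_{L_q}\le\max\{|1-a^\top b|,\sqrt{2q}\,\|b\|_2\}\le2\sqrt{qR(b)} .
\]
So Conditions (A) and (B) hold with $\kappa=3\sqrt q$. Minimising $R$ gives
\[
\sigma_\alpha^2=\frac12\Big(1+\sum_{j\in\alpha}\frac{a_j^2}{\E\xi_j^2}\Big)^{-1}.
\]
Thus $\sigma^2_{\alpha'}=1/4$, whereas $\sigma_\alpha^2\le1/11$ for every $\alpha$ of size $k$ disjoint from $\alpha'$.

Let $I$ be the set of rows with $y_i=0$. Let $u$ equal $a$ on $\alpha'$ and zero elsewhere, so that $\|u\|_2=a^\top u=1$. The sum $Q=\sum_{i\in I}(x_i^\top u)^2$ has mean $n/2$. By Markov's inequality, $Q\le kt^2/9$ with probability at least $1-14n/L$. Assume this, and take any $w\ge0$.

If $I$ is empty, every model of size $k$ has zero residual sum of squares, and the claim holds. Otherwise, let $i_*$ be a row in $I$ of largest weight $w_*$, and put $W=\sum_{i\notin I}w_i$. Restricting $b$ to multiples of $u$ gives
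\[
\RSS_{\alpha'}(w)\le\min_{r\in\R}\{W(1-r)^2+w_*Qr^2\}.
\]
At least $k$ of the $2k$ chosen coordinates in row $i_*$ have the same sign. Let $\alpha$ consist of $k$ of them. For $b$ supported on $\alpha$, we have $(x_{i_*}^\top b)^2=(kt^2/9)(a^\top b)^2$. Dropping the other rows of $I$ gives
\[
\RSS_\alpha(w)\ge\min_{r\in\R}\{W(1-r)^2+w_*(kt^2/9)r^2\}\ge\RSS_{\alpha'}(w).
\]
Since $\sigma^2_{\alpha'}\ge\frac{11}4\sigma_\alpha^2$, the theorem follows. \qed

\end{document}
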